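\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{\textbf{Assumption}}[section]
\newtheorem{problem}{\textbf{Problem}}[section]
\newtheorem{remark}{\textbf{Remark}}[section]
\newtheorem{lemma}{\textbf{Lemma}}[section]
\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{definition}{\textbf{Definition}}[section]
\newcommand{\tr}{^{\mathrm T}}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}

\title{\LARGE\bf Learning the Optimal Regulator Under Denial-of-Service Attacks:\\ The Exact Duration--Frequency Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much denial of service (DoS) can be tolerated while the optimal output regulator of an unknown discrete-time linear system is being learned. The plant is controllable, its state is measured, and each attack blocks both channels while the actuator holds its input. Let $1/T$ and $1/\tau_D$ bound the average duration and frequency of the attacks. For noise-free plants of order $n\ge3$, the optimal gain can be learned for all plants and all such attacks if and only if $1/T+\min\{1/T,(n-1)/\tau_D\}<1$. Inside this region, least squares recovers the plant almost surely after polynomially many steps. Outside it, not even a stabilizing gain can be guaranteed. For $T>2$, the method also withstands bounded noise and any causal attacker, with noise amplification that is polynomial apart from factors for the open-loop growth and the controllability of the plant. In contrast, frequent attacks can break the rank condition of data-driven policy iteration whenever $T\le4$. The results concern learning the gain, not closed-loop stability under continued attack.
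\end{abstract}

\section{INTRODUCTION}

Adaptive dynamic programming computes optimal output regulators from input-state data \cite{gao16}. If these data cross a network, a denial-of-service (DoS) attacker can interfere with learning in two ways. It erases measurements, and it freezes the input, which alters the exploration signal that reaches the plant.

The standard attack model \cite{dpt15} bounds the average duration of DoS by $1/T$ and its average frequency by $1/\tau_D$. For stabilization with a predictor at the actuator, the limit is $1/T+1/\tau_D<1$ \cite{ft17}. The authors of \cite{liu} attain it without a model, but use data recorded offline. Learning during the attack is studied in \cite{gao22,gao24} in continuous time, and by Chakraborty, Gao, Vamvoudakis and Jiang \cite{source} in discrete time. Both \cite{gao24} and \cite{source} assume that the surviving data satisfy a rank condition, although the attacker selects those data. Work on missing or irregular samples \cite{vw20,alsalti,mu15} does not treat an attacker who also freezes the input, and work such as \cite{kim} treats additive attacks. To our knowledge, it has remained open which attacks permit learning at all.

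We answer this question for the architecture of \cite{source} and controllable plants.
\begin{enumerate}
\item For noise-free plants of order $n\ge3$, learning can be guaranteed exactly when $T>2$ or $1/T+(n-1)/\tau_D<1$ (Theorems~\ref{th:region} and~\ref{th:exact}). No rank condition, initial stabilizing gain or measured exostate is assumed.
\item For $T>2$, bounded noise and a causal attacker that watches every signal, the noise amplification is polynomial, apart from the open-loop growth and the controllability of the plant (Theorem~\ref{th:robust}). The main device is an exploration signal with truncated $1/2$-stable increments.
\item Standard schemes fall short of these limits. With no frequency bound, the linear and quadratic one-step rank conditions have the sharp thresholds $T>3$ and $T>4$ (Theorem~\ref{th:onestep}). For every $T$, an attacker with a burst allowance of $n^{1/3}$ steps can make random binary exploration superpolynomially ill conditioned over polynomial horizons (Theorem~\ref{th:binary}).
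\end{enumerate}
Whether the learned controller remains stable under continued attack is a separate question, studied in \cite{gao22,gao24,source}.

Several tools are borrowed. Covering all lags by differences is the principle of sparse arrays \cite{moffet}, and attack-free blocks are counted as in \cite{ft17b}. Lemma~\ref{lem:ball} rests on the classical superharmonicity of the Riesz kernel \cite{landkof}. The determinant argument is standard in online regression \cite{aps}. The attack in Theorem~\ref{th:binary} combines noise shaping \cite{gunturk} with biased coin flips in the spirit of \cite{als}.

Section~\ref{sec:prelim} states the problem. Section~\ref{sec:analysis} gives the region and proves its necessity. Section~\ref{sec:design} develops the algorithm, Section~\ref{sec:comp} compares it with standard schemes, and Section~\ref{sec:conc} concludes.

\textbf{Facts and notations:} $|\cdot|$ is the Euclidean or induced norm, $|\cdot|_\infty$ the maximum norm, and $\dagger$ the pseudoinverse. The vector $\mathrm{vecv}(v)$ lists the products $v_iv_j$, $i\le j$. If martingale differences lie conditionally in intervals of fixed lengths $l_j$, their sum exceeds $t>0$ with probability at most $\exp(-2t^2/\sum l_j^2)$ (Azuma--Hoeffding). A random variable $Z$ with characteristic function $\varphi$ satisfies, for $h>0$,
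\begin{equation}
\mathbb P(|Z|>2/h)\le \frac1h\int_{-h}^{h}(1-\varphi(\omega))\,d\omega. \label{eq:trunc}
\end{equation}

\section{Preliminaries and problem formulation}\label{sec:prelim}

The plant and the exosystem are
\begin{align}
x_{k+1}&=Ax_k+Bu_k+Dw_k+\delta_k, \label{eq:plant}\\
w_{k+1}&=Ew_k,\qquad e_k=Cx_k+Fw_k, \nonumber
\end{align}
with $x_k\in\R^n$, $u_k\in\R^m$, $w_k\in\R^q$, $q\ge1$, and $e_k\in\R$. The state measurement is $y_k=x_k+\nu_k$, and $|\delta_k|,|\nu_k|\le\epsilon$. The setting of \cite{source} has $m=1$ and $\epsilon=0$.

\begin{assumption}\label{as:plant}
$(A,B)$ is controllable. Every eigenvalue $\lambda$ of $E$ is simple, has modulus one, and satisfies $\mathrm{rank}\left[\begin{smallmatrix}A-\lambda I&B\\C&0\end{smallmatrix}\right]=n+1$. \hfill$\square$
\end{assumption}

Stabilizability would not suffice for learning, since an uncontrollable mode may never appear in the data.

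Fix $\mathcal G_2\in\R^q$ with $(E,\mathcal G_2)$ controllable. Appending the internal model $z_{k+1}=Ez_k+\mathcal G_2e_k$ gives
\[
\bar A=\begin{bmatrix}A&0\\ \mathcal G_2C&E\end{bmatrix},\qquad \bar B=\begin{bmatrix}B\\0\end{bmatrix}.
\]
This pair is controllable by the Hautus test. For $Q\succ0$, let $P^\star\succ0$ and $K^\star$ solve
\begin{align}
P^\star&=Q+\bar A\tr P^\star(\bar A-\bar BK^\star),\nonumber\\
K^\star&=(I+\bar B\tr P^\star\bar B)^{-1}\bar B\tr P^\star\bar A. \label{eq:ric}
\end{align}
Without attacks or noise, $u_k=-K^\star[x_k\tr\ z_k\tr]\tr$ is the optimal output regulator of \cite{source}. A gain $K$ is called stabilizing if $\bar A-\bar BK$ is Schur.

An attack pattern labels each instant $k\ge0$ as normal or denied. At a normal instant the controller receives $(y_k,e_k)$ and then chooses $u_k$. At a denied instant it receives nothing and $u_k=u_{k-1}$, where $u_{-1}=0$. An onset is the first instant of a maximal run of denied instants. A pattern is admissible if it satisfies the next two assumptions, in which $T>1$, $\tau_D>0$ and $\eta,\kappa\ge0$.

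\begin{assumption}(\textit{DoS Frequency})\label{as:freq}
Any $l$ consecutive instants contain at most $\eta+l/\tau_D$ onsets. \hfill$\square$
\end{assumption}

\begin{assumption}(\textit{DoS Duration})\label{as:dur}
Any $l$ consecutive instants contain at most $\kappa+l/T$ denied instants. \hfill$\square$
\end{assumption}

Assumption~\ref{as:freq} is vacuous if $\tau_D\le2$ and $\eta\ge1$.

A learner is a causal, possibly randomized rule for choosing inputs, together with a measurable map from its record to a gain. It knows the dimensions, $C\neq0$, $E$, $\mathcal G_2$, $Q$ and the four attack constants. It does not know $A$, $B$, $D$, $x_0$ or $w_0$.

\begin{definition}
The pair $(T,\tau_D)$ is \emph{learnable} if, for all $\kappa$ and $\eta$, some learner returns $K^\star$ almost surely for every noise-free plant satisfying Assumption~\ref{as:plant}, every initial condition and every admissible pattern. \hfill$\square$
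\end{definition}

\begin{problem}
Find all learnable pairs, and give an efficient learner whose accuracy can be bounded when $\epsilon>0$. \hfill$\square$
\end{problem}

\section{Learnability analysis under DoS Attacks}\label{sec:analysis}

Let $S_d=\sum_{j=0}^{d-1}A^jB$ be the step response, so that
\begin{equation}
S_0=0,\qquad S_{d+1}=AS_d+B. \label{eq:step}
\end{equation}
By controllability, $[S_1\cdots S_n]$ has rank $n$. With $\Delta u_j=u_j-u_{j-1}$, the input contributes
\begin{equation}
\textstyle\sum_{j<k}S_{k-j}\Delta u_j \label{eq:conv}
\end{equation}
to $x_k$. Now $\Delta u_j$ vanishes unless $j$ is normal, and $x_k$ is seen only if $k$ is normal. Hence $S_d$ enters the observed response only if $d$ is a difference of two normal instants. To count these differences, define for an integer $H\ge1$
\[
\gamma_H=1-\frac1T-\min\Big\{\frac1T,\frac H{\tau_D}\Big\}.
\]
When $\gamma=\gamma_H>0$, set
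\begin{equation}
\ell=\lceil 2(H+H\eta+2\kappa+2)/\gamma\rceil. \label{eq:ell}
\end{equation}

\begin{lemma}\label{lem:count}
Let $\gamma_H>0$, and let $\cN$ be the set of normal instants among any $\ell$ consecutive instants of an admissible pattern.

(a) For each $1\le d\le H$, at least $\gamma\ell/2$ values of $j$ satisfy $j,j+d\in\cN$.

(b) If $T\le2$, at least $H+2$ values of $j$ satisfy $\{j,\dots,j+H\}\subset\cN$.
\end{lemma}

\begin{proof}
Each denied instant spoils at most two of the $\ell-d$ pairs $(j,j+d)$. So at least $(1-2/T)\ell-H-2\kappa$ pairs remain.

A spoiled block $\{j,\dots,j+H\}$ either has $j$ denied or has an onset among its last $H$ instants. So at least
\[
(1-1/T-H/\tau_D)\ell-H-\kappa-H\eta
\]
blocks remain, and each supplies a pair $(j,j+d)$.

The larger of the two coefficients of $\ell$ is $\gamma$, and it is the second one if $T\le2$. By \eqref{eq:ell}, the corresponding count is at least $\gamma\ell/2\ge H+2$.
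\end{proof}

\begin{theorem}\label{th:region}
Let $n\ge3$. The pair $(T,\tau_D)$ is learnable if and only if
\begin{equation}
\frac1T+\min\Big\{\frac1T,\frac{n-1}{\tau_D}\Big\}<1. \label{eq:region}
\end{equation}
Moreover, suppose that \eqref{eq:region} fails, $\kappa\ge n-1$ and $\eta\ge1$. Then there are an admissible pattern and noise-free plants indexed by $c\ge1$, all satisfying Assumption~\ref{as:plant}, with the following property. For every learner, even one that uses the infinite record, the probability of returning a stabilizing gain tends to zero as $c\to\infty$.
\end{theorem}

\begin{proof}
Sufficiency is proved in Theorem~\ref{th:exact}. Here we prove the last assertion, which implies necessity.

\emph{The pattern.} Put $h=n-1$ and $\tau=h/(1-1/T)$. Since \eqref{eq:region} fails, $\tau\ge2h$ and $\tau\ge\tau_D$. Let the normal instants be
\[
\lfloor i\tau\rfloor+j,\qquad i\ge0,\quad 0\le j<h.
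\]
The number of points $\lfloor i\tau\rfloor$, $i\in\mathbb Z$, among $l$ consecutive integers is within one of $l/\tau$. Thus $l$ consecutive instants contain at most $1+l/\tau_D$ onsets and at most $l-h(l/\tau-1)=h+l/T$ denied instants. The pattern is therefore admissible.

Two normal instants differ by at most $h-1$ if they lie in the same run, and by at least $h+1$ otherwise. The lag $n-1$ never occurs.

\emph{The plants.} We may take $m=1$, since further columns of $B$ can be set to zero. Let $D=0$ and $x_0=0$. Choose a basis $b_1,\dots,b_n$ with $Cb_j=0$ for $j<n$ and $Cb_n=1$. Prescribe
\begin{equation}
S_d=\begin{cases}b_d,&1\le d\le n-2,\\ b_{n-1}+cb_n,&d=n-1,\\ b_n,&d\ge n.\end{cases} \label{eq:family}
\end{equation}
The vectors $S_1,\dots,S_n$ form a basis. Hence $B=b_1$ and $AS_d=S_{d+1}-B$, $1\le d\le n$, define a controllable pair with step response \eqref{eq:family}. As $A^nB=0$, the matrix $A$ is nilpotent. We have
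\[
(\lambda I-A)^{-1}B=G_0(\lambda)+c(\lambda-1)\lambda^{-n}b_n,
\]
where $G_0$ does not depend on $c$ and $CG_0=\lambda^{-n}$. The only possible invariant zero is $1-1/c$, so Assumption~\ref{as:plant} holds.

By \eqref{eq:conv} and induction on time, the record of any learner is the same for all $c$, for each value of its random seed. The law of the returned gain is thus independent of $c$.

\emph{The gains.} For $K=[K_x\ K_z]$, the matrix determinant lemma gives
\[
\det(\lambda I-\bar A+\bar BK)=\pi_0(\lambda)+c(\lambda-1)\pi_1(\lambda),
\]
where $\pi_0$ does not depend on $c$ and
\[
\pi_1=K_xb_n\det(\lambda I-E)+K_z\,\mathrm{adj}(\lambda I-E)\,\mathcal G_2.
\]
If $K_z=0$, the closed loop retains the eigenvalues of $E$, and $K$ is not stabilizing. If $K_z\ne0$, the second term of $\pi_1$ is nonzero by controllability of $(E,\mathcal G_2)$. Its degree is less than $q$, so $\pi_1\neq0$. Monic Schur polynomials of a given degree have bounded coefficients. Hence each $K$ is stabilizing only for a bounded set of $c$. Dominated convergence finishes the proof.
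\end{proof}

\section{Learning-based design under DoS Attacks}\label{sec:design}

Choose $H$ with $\gamma=\gamma_H>0$, a nominal input amplitude $\bar u>0$, a number $R\ge1$, and a number of windows $N$. Let $\ell$ be given by \eqref{eq:ell}, and put $L=(4mH)^2$.

Let $Z$ be symmetric $1/2$-stable, with characteristic function $\exp(-|\omega|^{1/2})$. Let $\mathcal L$ be the law of $Z$ conditioned on $|Z|\le L$. The exploration uses independent vectors $\xi_k\in\R^m$ with independent entries of law $\mathcal L$.

Let $t_1$ be the first normal instant, and $t_{i+1}$ the first normal instant not before $t_i+\ell$. Window $i$ consists of the instants $t_i+g$, $0\le g<\ell$. Write $\cN_i$ for the set of its normal offsets $g$. By Lemma~\ref{lem:count}, no attack lasts $\ell$ steps, so $N$ windows end before time $2N\ell$.

With $\hat w_k=E^k\mathcal G_2$, define
\[
\chi_i=[y_{t_i}\tr\ \hat w_{t_i}\tr]\tr,\qquad \alpha_i=\max\{\bar u,|\chi_i|/R\}.
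\]
In window $i$ apply
\begin{equation}
u_{t_i+g}=\alpha_i\sum_{j=0}^{g}v_{i,j},\qquad v_{i,j}=\frac{\mathbf 1_{\{j\in\cN_i\}}}{\ell L}\,\xi_{t_i+j}. \label{eq:input}
\end{equation}
This input changes only at normal instants, and it satisfies $|u_{t_i+g}|_\infty\le\alpha_i$.

Since $(E,\mathcal G_2)$ is controllable, $w_0=\pi(E)\mathcal G_2$ for some polynomial $\pi$. Thus $w_k=\pi(E)\hat w_k$. Set
\begin{align*}
M_g&=\Big[A^g\quad \textstyle\sum_{j=0}^{g-1}A^{g-1-j}D\pi(E)E^j\Big],\\
\Theta&=[S_1\cdots S_{\ell-1}\ M_1\cdots M_{\ell-1}]\in\R^{n\times p},
\end{align*}
where $p=(\ell-1)(m+n+q)$. For $1\le g<\ell$, define $\phi_{i,g}\in\R^p$ by blocks. The block that multiplies $S_d$ is $v_{i,g-d}$ for $d\le g$, the block that multiplies $M_g$ is $\chi_i/\alpha_i$, and all others are zero. Iterating \eqref{eq:plant} gives
\begin{equation}
y_{t_i+g}/\alpha_i=\Theta\phi_{i,g}+r_{i,g}. \label{eq:reg}
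\end{equation}
With $\Gamma=\sum_{j=0}^{\ell-1}|A^j|$, we have
\begin{equation}
|r_{i,g}|\le2\Gamma\epsilon/\bar u,\qquad |\phi_{i,g}|^2\le R^2+m. \label{eq:bounds}
\end{equation}
For a ridge parameter $\lambda_0\ge0$, let $V_0=\lambda_0I$ and
\begin{align}
V_i&=V_{i-1}+\textstyle\sum_{g}\phi_{i,g}\phi_{i,g}\tr,\nonumber\\
\hat\Theta&=\Big(\textstyle\sum_{i=1}^N\sum_g\alpha_i^{-1}y_{t_i+g}\phi_{i,g}\tr\Big)V_N^\dagger. \label{eq:ls}
\end{align}
Here $g$ runs over $\cN_i\setminus\{0\}$. The leading blocks of $\hat\Theta$ are denoted by $\hat S_d$.

\medskip\noindent\textbf{Algorithm 1: Online learning under DoS}
\begin{enumerate}
\item Apply \eqref{eq:input} for $N$ windows and compute \eqref{eq:ls}.
\item If $H\ge n+1$, let $\mathcal I=\{1,\dots,H-1\}$.
\item If $H=n-1$ (used only for $T\le2$ and $\epsilon=\lambda_0=0$), find a window with $\mathrm{rank}\,V_i=\mathrm{rank}\,V_{i-1}$. In it, find two blocks of $n$ consecutive normal instants whose starts differ by some $a\ge n$. Let
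\[
\mathcal I=\{1,\dots,n-2\}\cup\{a-n+1,\dots,a+n-2\}.
\]
If $[\hat S_d]_{d\in\mathcal I}$ has rank less than $n$, replace $\hat S_n$ and $\hat S_{n+1}$ by $\hat S_a$, and replace $\mathcal I$ by $\{1,\dots,n\}$.
\item Set $\hat B=\hat S_1$ and $\hat A=[\hat S_{d+1}-\hat B]_{d\in\mathcal I}\,[\hat S_d]_{d\in\mathcal I}^\dagger$.
\item Return the gain $\hat K$ given by \eqref{eq:ric} for $(\hat A,\hat B)$.
\end{enumerate}

\begin{theorem}\label{th:exact}
Let Assumption~\ref{as:plant} hold, $\epsilon=\lambda_0=0$ and $N=p+1$. Suppose that either

(i) $T>2$ and $H=n+1$, or

(ii) $T\le2$, $n\ge3$, \eqref{eq:region} holds and $H=n-1$.

\noindent Then, for each plant and initial condition, almost surely Algorithm~1 returns $(\hat A,\hat B,\hat K)=(A,B,K^\star)$ for all admissible patterns simultaneously. The experiment lasts at most $2\ell^2(m+n+q)$ steps.
\end{theorem}

\begin{proof}
In both cases $\gamma_H>0$. There are finitely many patterns on $[0,2N\ell)$, so it suffices to treat a fixed one. The $t_i$ and $\cN_i$ are then deterministic.

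Condition on the exploration before $t_i$. This fixes $\chi_i/\alpha_i$ and the subspace $\mathrm{im}\,V_{i-1}$. Each $\phi_{i,g}$ is an affine function of $(v_{i,j})_{j\in\cN_i}$, a random vector with a density. For $j\in\cN_i$, $j<g$, its partial derivatives with respect to $v_{i,j}$ are the coordinate vectors of the block $S_{g-j}$. If one of these lies outside $\mathrm{im}\,V_{i-1}$, then $\phi_{i,g}\notin\mathrm{im}\,V_{i-1}$ almost surely.

Since $N>p$, some window has $\mathrm{im}\,V_i=\mathrm{im}\,V_{i-1}$. Also, $\hat\Theta=\Theta V_NV_N^\dagger$ agrees with $\Theta$ on $\mathrm{im}\,V_N$. Almost surely, every such window therefore satisfies
\begin{equation}
\hat S_{g-j}=S_{g-j}\quad\text{for all } j<g \text{ in }\cN_i. \label{eq:known}
\end{equation}

In case (i), Lemma~\ref{lem:count}(a) shows that \eqref{eq:known} covers $S_1,\dots,S_{n+1}$. Step 4 is then exact by \eqref{eq:step}.

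In case (ii), Lemma~\ref{lem:count}(b) gives $n+1$ blocks, so two of them start $a\ge n$ apart. Then \eqref{eq:known} covers the lags $1\le d\le n-1$ and $|d-a|\le n-1$. If $[S_d]_{d\in\mathcal I}$ has rank $n$, Step 4 is again exact.

Otherwise, some $f\ne0$ has $f\tr S_d=0$ for all $d\in\mathcal I$. Taking differences gives $f\tr A^jB=0$ for $0\le j\le n-3$, and also for $2n-3\ge n$ consecutive indices starting at $a-n+1$. By Cayley--Hamilton, the same holds for every $j\ge a-n+1$. Consequently,
\[
\textstyle\sum_{j\ge0}f\tr A^jB=f\tr S_{a-n+1}=0.
\]
By controllability, the terms of this sum are not all zero. At least two are therefore nonzero, and the last has an index $j_0\ge n-1$. We have $f\tr A^{j_0}\ne0$, while $f\tr A^{j_0+1}=0$ by controllability. The rows $f\tr,\dots,f\tr A^{j_0}$ are thus independent. Hence $j_0=n-1$, these rows form a basis, and $A^n=0$. It follows that $S_n=S_{n+1}=S_a$. The replacement in Step 3 is correct, and Step 4 is exact.
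\end{proof}

\begin{remark}
In Theorem~\ref{th:exact}, the attacker may know the plant and the whole exploration sequence in advance. Steps 1--4 take polynomially many arithmetic operations in $\ell$, $m$, $n$ and $q$. \hfill$\square$
\end{remark}

With noise, full rank is not enough. An attacker who has seen one increment may admit or deny later increments so that they almost cancel its effect. The law $\mathcal L$ is chosen to prevent this.

\begin{lemma}\label{lem:ball}
Let $\mathcal H_0\subset\dots\subset\mathcal H_r$ be $\sigma$-fields, with $1\le r\le mH$. Let $Z_j$ have law $\mathcal L$, be $\mathcal H_j$-measurable and be independent of $\mathcal H_{j-1}$. Let $c_j$ be $\mathcal H_{j-1}$-measurable and $Y_0$ be $\mathcal H_0$-measurable. Then $Y=Y_0+\sum_{j=1}^rc_jZ_j$ satisfies, on $\{c_1\ne0\}$ and for every $\beta>0$,
\[
\mathbb P(|Y|\le\beta\mid\mathcal H_0)\le4\sqrt{\beta/|c_1|}.
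\]
\end{lemma}

\begin{proof}
Let $f_t$ be the density with characteristic function $\exp(-t|\omega|^{1/2})$. Then $f_t*f_1=f_{t+1}$ and
\[
f_t(y)=t^{-2}f_1(y/t^2)\le f_t(0)=2/(\pi t^2).
\]
Put $b=\mathbb E|Z|^{-1/2}$, which is finite because $f_1$ is bounded. The substitution $s=|y|/t^2$ gives
\[
U(y):=\int_0^\infty f_t(y)\,dt=\frac b4|y|^{-1/2}.
\]
Next, $\mathbb E\,U(y+Z)=\int_1^\infty f_t(y)\,dt$. This is at most $U(y)$, and at most its own value $2/\pi$ at $y=0$. The case $y=0$ also gives $b^2/4=2/\pi$, so $b<2$. After scaling,
\begin{equation}
\mathbb E|y+cZ|^{-1/2}\le\min\{|y|^{-1/2},\,2|c|^{-1/2}\} \label{eq:super}
\end{equation}
for all real $y$ and $c$, where $0^{-1/2}=\infty$.

By \eqref{eq:trunc}, $\mathbb P(|Z|>L)\le2/\sqrt L=1/(2mH)$. Replacing $Z$ by a variable of law $\mathcal L$ thus costs at most a factor $(1-1/(2mH))^{-1}$ in \eqref{eq:super}. The product of $r$ such factors is at most $2$.

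Integrate out $Z_r,\dots,Z_2$ with the first bound in \eqref{eq:super}, and then $Z_1$ with the second. This yields $\mathbb E[|Y|^{-1/2}\mid\mathcal H_0]\le4|c_1|^{-1/2}$. Markov's inequality gives the claim.
\end{proof}

\begin{remark}
The bound does not depend on $H$. No fixed law with mean zero has this property. Its random walk is recurrent, so one can stop it within $\beta$ of zero with probability tending to one as $r\to\infty$. \hfill$\square$
\end{remark}

\begin{assumption}(\textit{Causality})\label{as:causal}
There is a filtration $(\cF_k)$ such that $\xi_k$ is independent of $\cF_k$, while $x_k$, $y_k$, $\xi_{k-1}$ and the status of instant $k$ are $\cF_k$-measurable. \hfill$\square$
\end{assumption}

The attacker may thus know the plant, observe all signals and choose the noise. It only cannot foresee the exploration.

\begin{theorem}\label{th:robust}
Let Assumptions~\ref{as:plant}--\ref{as:dur} and~\ref{as:causal} hold. Let $H\ge n+1$ and $\gamma=\gamma_H>0$, the latter being automatic if $T>2$. For $\lambda_0>0$, define
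\begin{align*}
\Omega&=p\log\Big(1+\frac{N(R^2+m)}{\lambda_0}\Big),\qquad \beta=\frac{\gamma^2}{256\,\ell L},\\
\varepsilon_S&=\frac{\sqrt{8mH\Omega}}{\beta}\Big(\frac{2\sqrt\ell\,\Gamma\epsilon}{\bar u}+\sqrt{\lambda_0}\,|\Theta|\Big),
\end{align*}
and suppose that $N\ge4\Omega$. Then, with probability at least $1-mHe^{-N/8}$,
\begin{equation}
\big|[\hat S_d-S_d]_{d=1}^H\big|\le\varepsilon_S. \label{eq:Serr}
\end{equation}
Let $\mu$ be the $n$th singular value of $[B\ AB\cdots A^{H-2}B]$. If $\varepsilon_S\le\mu/4$, then \eqref{eq:Serr} implies
\begin{equation}
|\hat B-B|\le\varepsilon_S,\qquad|\hat A-A|\le4(2+|A|)\varepsilon_S/\mu. \label{eq:Aerr}
\end{equation}
For sufficiently small $\varepsilon_S$, it also implies $|\hat K-K^\star|\le c_K(|\hat A-A|+|\hat B-B|)$, where $c_K$ depends only on $(\bar A,\bar B,Q)$.
\end{theorem}

\begin{proof}
Fix $d\le H$ and a coordinate vector $\mathbf e\in\R^p$ that selects a column of $S_d$. The numbers $\psi_i=\mathbf e\tr V_i^{-1}\mathbf e$ are nonincreasing. The vector $\theta_i=V_{i-1}^{-1}\mathbf e/\psi_{i-1}$ is $\cF_{t_i}$-measurable and satisfies
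\[
\mathbf e\tr\theta_i=1,\qquad\theta_i\tr V_{i-1}\theta_i=1/\psi_{i-1}.
\]
Call window $i$ good if $|\theta_i\tr\phi_{i,g}|>\beta$ for some $g\in\cN_i\setminus\{0\}$.

\emph{Many windows are good.} Each $t_i$ is a bounded stopping time. Hence $\xi_{t_i+j}$ is independent of $\cF_{t_i+j}$ and has the same law as $\xi_0$.

For $0\le j<\ell-d$, consider $Y^{(j)}=\theta_i\tr\phi_{i,j+d}$. It is defined whether or not $j+d\in\cN_i$. It equals an $\cF_{t_i+j}$-measurable term plus a linear form in the $md$ entries of $\xi_{t_i+j},\dots,\xi_{t_i+j+d-1}$. By \eqref{eq:input}, the coefficients of each $\xi_k$ are $\cF_k$-measurable.

Reveal these entries in chronological order, starting with the entry of $\xi_{t_i+j}$ selected by $\mathbf e$. Its coefficient is $1/(\ell L)$ when $j\in\cN_i$. Lemma~\ref{lem:ball} gives
\[
\mathbb P\big(j\in\cN_i,\ |Y^{(j)}|\le\beta\mid\cF_{t_i}\big)\le4\sqrt{\beta\ell L}=\gamma/4.
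\]
The conditional mean of the number of such $j$ is thus at most $\gamma\ell/4$. If the window is not good, this number is at least $\gamma\ell/2$, by Lemma~\ref{lem:count}(a). So the window is good with conditional probability at least $1/2$. By Azuma--Hoeffding, at least $N/4$ windows are good, except with probability at most $e^{-N/8}$.

\emph{Good windows force $\psi_N$ to be small.} In a good window, Cauchy--Schwarz gives a received regressor $\phi$ with
\[
\phi\tr V_{i-1}^{-1}\phi\ge\beta^2\psi_{i-1}\ge\beta^2\psi_N.
\]
Therefore $\det V_i\ge(1+\beta^2\psi_N)\det V_{i-1}$. On the other hand, \eqref{eq:bounds}, $p\ge\ell$ and the arithmetic--geometric mean inequality give $\log\det(V_N/\lambda_0)\le\Omega$. Hence $\log(1+\beta^2\psi_N)\le4\Omega/N\le1$, and so
\begin{equation}
\psi_N\le8\Omega/(N\beta^2). \label{eq:psi}
\end{equation}

\emph{The estimation error.} By \eqref{eq:reg} and \eqref{eq:ls},
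\[
(\hat\Theta-\Theta)\mathbf e=\Big(\textstyle\sum_{i,g}r_{i,g}\phi_{i,g}\tr-\lambda_0\Theta\Big)V_N^{-1}\mathbf e.
\]
By Cauchy--Schwarz, its squared norm is at most
\[
\Big(\textstyle\sum_{i,g}|r_{i,g}|^2+\lambda_0|\Theta|^2\Big)\psi_N\le\varepsilon_S^2/(mH),
\]
where we used \eqref{eq:bounds} and \eqref{eq:psi}. A union bound over the $mH$ choices of $\mathbf e$ proves \eqref{eq:Serr}.

Let $W=[S_d]_{d=1}^{H-1}$ and $W_+=[S_{d+1}-B]_{d=1}^{H-1}=AW$, with estimates $\hat W$ and $\hat W_+$. The matrix that defines $\mu$ equals $W$ times a differencing matrix of norm at most $2$. So the $n$th singular value of $W$ is at least $\mu/2$, and that of $\hat W$ is at least $\mu/4$. Now \eqref{eq:Aerr} follows from
\[
\hat A-A=\big(\hat W_+-W_+-A(\hat W-W)\big)\hat W^\dagger.
\]
Finally, the derivative of the Riccati equation with respect to $P$ at $P^\star$ is $X\mapsto A_c\tr XA_c-X$, where $A_c=\bar A-\bar BK^\star$. It is invertible because $A_c$ is Schur. By the implicit function theorem, $K^\star$ is locally a smooth function of $(A,B)$.
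\end{proof}

\begin{remark}
For $\lambda_0\le1$, the condition $N\ge4\Omega$ is met with $N=O(p\log(pR/\lambda_0))$. The ridge term in $\varepsilon_S$ can thus be made negligible at logarithmic cost.

If $|A^k|$ grows at most polynomially, so does the state under bounded inputs. Since $N$ is logarithmic in $R$, a large enough $R$ then keeps $|u_k|_\infty\le\bar u$ throughout. For exponentially unstable $A$ the theorems remain valid, but $\Gamma$ is exponential in $\ell$ and the signals may grow during the experiment. \hfill$\square$
\end{remark}

\begin{remark}
The factor $\epsilon/(\bar u\mu)$ in \eqref{eq:Aerr} is needed even without attacks. Suppose that $x_0=0$, $D=0$, $|u_k|_\infty\le\bar u$ and $\sum_{j\ge H-1}|A^jB|\le\mu$. Let $f$ be a unit left singular vector for $\mu$. Noise-free trajectories satisfy $|f\tr x_k|\le2\sqrt{mH}\mu\bar u$. They are therefore trajectories of $A+cff\tr$ with admissible noise whenever $|c|\le\epsilon/(2\sqrt{mH}\mu\bar u)$. \hfill$\square$
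\end{remark}

\section{Comparison Results and Discussion}\label{sec:comp}

Algorithm~1 departs from common practice in two ways: it regresses across attacks, and it explores with \eqref{eq:input}. This section shows what is lost with the usual choices.

One-step methods use only the instants $k$ for which $k$ and $k+1$ are both normal. Put $\omega_k=[x_k\tr\ u_k\tr]\tr$, and consider two conditions on these instants:

(R1) the vectors $\omega_k$ span $\R^{n+m}$;

(R2) the vectors $\mathrm{vecv}(\omega_k)$ span $\R^{(n+m)(n+m+1)/2}$.

\noindent Condition (R1) underlies the data-driven formulas of \cite{dpt20,vw20}. The rank condition for policy iteration in \cite{source} requires (R2).

\begin{theorem}\label{th:onestep}
Let $\epsilon=0$ and $r\in\{1,2\}$.

(a) If $T>r+2$ and the inputs at normal instants are i.i.d.\ with a density, then (R$r$) holds almost surely for every controllable plant and every fixed admissible pattern.

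(b) If $T,\tau_D\le r+2$, $\kappa,\eta\ge1$ and $n\ge3$, then there are a plant satisfying Assumption~\ref{as:plant}, an initial state and an admissible pattern for which (R$r$) fails under every input.
\end{theorem}

\begin{proof}
(a) Condition on the inputs up to a time $k_0$. Suppose that a nonzero form $f$ of degree $r$ vanishes at all $\omega_k$ collected so far. Let $\tilde S_d=[S_d\tr\ I]\tr$. For $k>k_0+n$, the vector $\omega_k$ equals $\sum_{d=0}^n\tilde S_d\Delta u_{k-d}$ plus a term determined before time $k-n$.

The columns of $\tilde S_0,\dots,\tilde S_n$ span $\R^{n+m}$. Hence $f(\sum_d\tilde S_d\Delta u_{k-d})$, viewed as a polynomial in the increments, contains a nonzero monomial. This monomial involves lags $d_1,\dots,d_r$, not necessarily distinct.

Since $(r+2)/T<1$, Assumption~\ref{as:dur} gives some $k>k_0+n$ for which $k-d_1,\dots,k-d_r,k,k+1$ are all normal. Then $f(\omega_k)$ is a nonzero polynomial in the increments at the normal instants of $[k-n,k]$. These have a joint density given the past, so $f(\omega_k)\ne0$ almost surely. The rank therefore keeps increasing until it is full.

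(b) Take the plant \eqref{eq:family} with $x_0=0$, and deny the instants $k\equiv-1\pmod{r+2}$. In the basis $S_1,\dots,S_n$, the first two coordinates of $x_k$ are the increments of the first input at $k-1$ and $k-2$. For $r=1$, the usable instants are $k\equiv0$, where the first coordinate vanishes. For $r=2$, they are $k\equiv0,1$, where the product of the two coordinates vanishes.
\end{proof}

The next result applies to every estimator and to attacks of arbitrarily small average duration.

\begin{theorem}\label{th:binary}
Let $r\ge8$ be an integer, $n=r^3$, $m=1$, $C=[0\cdots0\ 1]$, $\epsilon=2^{-r}$, $\kappa=\eta=r$ and $\tau_D=T>1$. Suppose that the inputs at normal instants are independent uniform signs. Then there are a causal admissible attacker, a causal admissible noise, and plants $(A,B)$, $(A',B)$ such that:

(a) both satisfy Assumption~\ref{as:plant}, have $\mu\ge2/3$, and have all matrix powers bounded in norm by $\sqrt n$;

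(b) $|A-A'|\ge1/(2\sqrt n)$;

(c) for each $l$, their records agree during the first $l$ steps with probability at least $1-3l^2e^{-r/(256T^2)}$.
\end{theorem}

\begin{proof}
Identify sequences with power series in the delay $s$. Put $\rho=1/(4T)$, $M=r^2$, $\vartheta=1-4/M$, and
\[
1-g(s)=\Big(\frac{1-s}{1-\vartheta s}\Big)^{r},\qquad f(s)=\Big(\frac{1-s^M}{M(1-s)}\Big)^{r}.
\]
We have $g_0=0$, and $|1-g|\le(1-2/M)^{-r}$ on the unit circle. Parseval's identity gives $\sum g_j^2\le(1-4/r)^{-1}-1\le8/r$.

\emph{The attack.} Instant $k$ is denied with conditional probability $\pi_k$, defined recursively as follows. Let
\[
\iota_k=u_k-\pi_ku_{k-1},\qquad a_k=-\textstyle\sum_{j=1}^kg_j\iota_{k-j}.
\]
Set $\pi_0=0$. For $k\ge1$, let $\pi_k$ be $\rho+a_ku_{k-1}$ clipped to $[0,2\rho]$.

The $\iota_k$ are martingale differences. They lie conditionally in intervals of length $2$, and $|\iota_k|\le3/2$. By Azuma--Hoeffding, $\mathbb P(|a_k|>\rho)\le2e^{-r/(256T^2)}$.

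The number $X$ of denials in an interval of length $l'$ satisfies $\mathbb Ee^X\le e^{2\rho(e-1)l'}\le e^{l'/T}$. Thus $\mathbb P(X>r+l'/T)\le e^{-r}$. The attacker stops for good just before it would violate Assumption~\ref{as:dur}. Assumption~\ref{as:freq} then holds too, since every onset is denied. With the probability stated in (c), neither clipping nor stopping occurs before time $l$.

On that event, $u_k=\rho u_{k-1}+a_k+\iota_k$ for $k<l$, because $u_{k-1}^2=1$ for $k\ge1$. The first $l$ coefficients therefore agree in
\[
f(s)u(s)=\frac1{1-\rho s}\Big(\frac{1-s^M}{M(1-\vartheta s)}\Big)^{r}\iota(s).
\]
The series inside the parentheses has $\ell^1$ norm at most $1/2$. So these coefficients of $fu$ have modulus at most $\frac43\cdot2^{-r}\cdot\frac32=2^{1-r}$.

\emph{The plants.} Let $D=0$ and $x_0=0$. Let $(A,B)$ be the shift register $x_k=[u_{k-1}\cdots u_{k-n}]\tr$, run without noise. Regard the coefficients of $f$ as a vector in $\R^n$. They are nonnegative and sum to one. Put $A'=A+Bf\tr/2$, which gives (b).

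Run $A'$ with the noise $\delta_k=-Bf\tr x_k/2$, clipped to norm $\epsilon$. On the event above, $|f\tr x_k|\le2\epsilon$ for $k\le l$, so the two trajectories coincide. This proves (c).

Both matrices are nonnegative with row sums at most one, so their powers have norm at most $\sqrt n$. Neither plant has an invariant zero. The controllability matrix of $(A,B)$ is $I$. That of $(A',B)$ is triangular Toeplitz, and its inverse has symbol $1-sf(s)/2$, hence norm at most $3/2$. This proves (a).
\end{proof}

On these plants, binary exploration of polynomial length leaves an ambiguity of order $n^{-1/2}$ at noise level $2^{-n^{1/3}}$. For fixed $T>2$, Theorem~\ref{th:robust} gives an error of at most $\mathrm{poly}(n)\,2^{-n^{1/3}}$, in polynomial time and with the same input bound.

The inverted pendulum in \cite{source} has $n=4$ and is attacked with $\tau_D=15$ and $T=10$. At that frequency, \eqref{eq:region} reads $T>5/4$. Every fourth-order plant satisfying Assumption~\ref{as:plant} can thus be learned from noise-free data if the duration bound is below $80\%$, and some cannot at $80\%$. Theorem~\ref{th:robust} applies with $H=5$ for $T>3/2$.

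\section{Conclusion and Future Works}\label{sec:conc}

For controllable noise-free plants of order $n\ge3$, with measured state and held input, condition \eqref{eq:region} describes exactly when the optimal regulator can be learned under DoS. For $T>2$ and causal attacks, the same algorithm has an explicit error bound under bounded noise. Without a frequency bound, it therefore tolerates any average duration below one half, whereas the one-step rank conditions tolerate only durations below one third and one quarter.

The region is a worst-case statement, and particular plants may be learnable outside it. Our noise bound does not cover the part of the region in which $\gamma_{n+1}\le0$. Error bounds there, output feedback, and exploration that keeps an unstable plant bounded remain to be studied.

\end{document}
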